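# The Minimax Rate of Transformers in Distribution Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Transformer is trained on finitely many sequences of finite length, and both limitations affect its accuracy. Liu and Zhou modelled this situation as two-stage distribution regression, with a Barron functional of a Gaussian attention operator as the target. For $m_1$ sequences they proved the excess risk bound $m_1^{-1/2}(\log m_1)^{d+2}$, provided that the sequence length $m_2$ grows faster than every power of $m_1$.

We determine the minimax risk of this model up to constant factors, for all large $m_1$ and every $m_2\ge1$. It is the sum of $1/(m_2\min\{m_2,\log m_1\})$ and a term of size
$$m_1^{-1/2}\exp\Big\{-(\kappa_d+o(1))(\log m_1)^{\frac1{d+1}}(\log\log m_1)^{\frac d{d+1}}\Big\},$$
where $\kappa_d>0$ is explicit. A Transformer encoder with $m_1^{1/2+o(1)}$ parameters attains this risk. We also find, up to a constant factor, the shortest sequences that are as informative as the underlying distributions. Their length is $m_1^{1/2+o(1)}$.

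## 1 Introduction

Transformers (Vaswani et al., 2017) are the standard architecture for learning from sequences. An attention layer averages over the tokens of its input, so it can be regarded as a map on probability measures. This viewpoint raises two statistical questions: how accurately can a functional be learned from a given number of sequences, and how long must the sequences be?

Two-stage sampling makes these questions precise. Let $\Omega=[-1,1]^d$, and let $P(\Omega)$ be the Borel probability measures on $\Omega$ with the weak topology. Independent pairs $D=\{(\mu_i,y_i)\}_{i=1}^{m_1}$ are drawn from a law $\rho$ on $P(\Omega)\times[-M,M]$. Given $D$, tokens $x_{i,1},\dots,x_{i,m_2}$ are drawn independently from each $\mu_i$. Only the tokens and labels are observed, and we denote these data by $\hat D$. The aim is to estimate $\varphi_\rho(\mu)=\mathbb E[y\mid\mu]$. With $\hat\mu_i=m_2^{-1}\sum_j\delta_{x_{i,j}}$, empirical risk minimization (ERM) over a class $\mathcal H$ is
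$$\varphi_{\hat D,\mathcal H}\in\arg\min_{\varphi\in\mathcal H}\mathcal E_{\hat D}(\varphi),\qquad \mathcal E_{\hat D}(\varphi)=\frac1{m_1}\sum_{i=1}^{m_1}(\varphi(\hat\mu_i)-y_i)^2.\tag{1}$$

This problem has been studied with kernel ridge regression (Szabó et al., 2016) and with fully connected and convolutional networks (Shi et al., 2023; Yu and Zhou, 2023). The closest work is Liu and Zhou (2026a), whose model and architecture we use. Their Theorem 5 gives the rate $m_1^{-1/2}(\log m_1)^{d+2}$ when $\log m_2$ is of order $(\log m_1)^2$, and they give no lower bound. Their later paper on in-context learning (Liu and Zhou, 2026b) treats a different model, with $m_2=m_1^3$ and a rate slower than $m_1^{-1/2}$. Kawata and Suzuki (2026) study minimax rates of Transformers for Lipschitz functionals of measures. For Barron functions of $p$ real variables, Ma and Yang (2026) obtain the minimax rate $m_1^{-(p+2)/(2p+2)}$ up to logarithms. That result requires a fixed finite dimension and exactly observed inputs.

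Our contributions are the following.

- We find the minimax risk in the model of Liu and Zhou (2026a) up to constants, jointly in $m_1$ and $m_2$, with no additional assumption on $\rho$. Its first-stage term is smaller than $m_1^{-1/2}(\log m_1)^{-q}$ for every $q$.
- We attain this risk with a Transformer encoder fitted by a corrected least squares criterion, and we identify the necessary and sufficient sequence length.
- We show that the uncorrected algorithm (1), over a suitable class of encoders, also attains the optimal first-stage rate with $m_2=m_1^{1/2+o(1)}$.

Several ingredients come from earlier work. Using compactness of a dictionary to beat the Monte Carlo rate is an idea of Makovoz (1996), and local polynomial approximation of dictionaries appears in Siegel and Xu (2021). Kühn (2011) found the order of the metric entropy of the Gaussian reproducing kernel Hilbert space (RKHS), although we need a finer estimate. We use offset complexities (Liang et al., 2015) and Maurey's sampling argument as in convex aggregation (Lecué, 2013; Bellec, 2019). Our criterion is a corrected loss in the spirit of Loh and Wainwright (2012), built from the classical Poisson estimator of an exponential (see Jacob and Thiery, 2015). Finally, our second-stage term is the square of the Wasserstein rate for populations of binomial parameters (Tian et al., 2017; Vinayak et al., 2019), and its lower bound adapts their moment matching idea.

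Section 2 defines the model and the rates. Section 3 states the approximation results, an oracle inequality and the minimax theorem. Section 4 discusses them, and Section 5 gives the proofs. The Appendix states the standard tools.

## 2 Motivation and Definitions

### 2.1 Attention operator and network structure

Let $k(x,x')=\exp(-|x-x'|^2/\alpha^2)$ with $\alpha>0$. Its RKHS on $\Omega$ is $\mathcal H_k$, with norm $\|\cdot\|$ and unit ball $\mathbb B$. Fix a known continuous function $f$ on $\Omega$ with $0<c_f\le|f|\le C_f$. The next two definitions follow Liu and Zhou (2026a).

**Definition 1.** The attention operator is $\operatorname{attn}(\mu)=\int_\Omega k(x,\cdot)f(x)\,d\mu(x)$. A Transformer encoder of type $(n_1,n_2)$ is a functional
$$H(\mu)=c^T\sigma\big(A[\operatorname{attn}(\mu)]_{\mathbf T}+b\big)+b_0.$$
Here $\sigma$ is the ReLU, $[\cdot]_{\mathbf T}$ is evaluation on a set $\mathbf T\subset\Omega$ of $n_2$ queries, $A\in\mathbb R^{n_1\times n_2}$, $b,c\in\mathbb R^{n_1}$ and $b_0\in\mathbb R$.

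**Definition 2.** A real functional $\Phi$ on $C_f\mathbb B$ is a Barron functional with constant $C>0$ if, for some finite measure $F$ and phase $\theta$,
$$\Phi(g)=\int_{\mathcal H_k}e^{\mathrm i\langle\omega,g\rangle+\mathrm i\theta(\omega)}F(d\omega),\qquad\int\|\omega\|\,F(d\omega)\le C.$$
Let $\mathcal M$ be the set of laws $\rho$ with $\varphi_\rho=\Phi\circ\operatorname{attn}$ for such a $\Phi$ with $\Phi(0)=0$.

Write $\|\cdot\|_\rho$ for the $L^2$ norm under the marginal law of $\mu$. The excess risk of $\varphi$ is $\|\varphi-\varphi_\rho\|_\rho^2$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,\alpha,c_f,C_f,C,M$. Throughout, $m_1$ exceeds a constant with the same dependence, and $m_2\ge1$ is arbitrary.

### 2.2 Resolution of the attention operator

At any fixed resolution, only finitely many directions of $\mathcal H_k$ matter. The following quantities count them. For $\nu\in\mathbb N_0^d$ and $0<\eta\le1$, put
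$$\lambda_\nu=\frac{(2\alpha^2)^{-|\nu|/2}}{\sqrt{\nu!}},\qquad\Lambda(\eta)=\{\nu:\lambda_\nu\ge\eta\},\qquad Q(\eta)=|\Lambda(\eta)|,$$
$$V(\eta)=\prod_{\nu\in\Lambda(\eta)}\frac{\lambda_\nu}\eta,\qquad\tau(\eta)=\inf_{a\in\mathcal H_k}\big\{\|1-af\|_\infty+\eta\|a\|\big\},$$
where $|\nu|=\sum_j\nu_j$. The factor $\tau$ accounts for the fact that a direction $a$ with $af$ constant cannot distinguish probability measures. Since $\|a\|_\infty\le\|a\|$, we have $\min\{1,\eta/C_f\}\le\tau(\eta)\le1$.

The function $V(\eta)\tau(\eta)/\eta$ is continuous and strictly decreasing, and it tends to infinity as $\eta\to0$. The next definition is therefore meaningful.

**Definition 3.** The critical resolution $\epsilon=\epsilon(m_1)$ is the solution of
$$\tau(\epsilon)V(\epsilon)=\epsilon\sqrt{m_1}.\tag{2}$$
With $Q=Q(\epsilon)$, define
$$R_1=\epsilon\sqrt{\frac{\log Q}{Q\,m_1}},\qquad R_2=\frac1{m_2\min\{m_2,\log m_1\}}.$$

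For $a\in\mathcal H_k$ we write
$$\psi_a=af-a(0)f(0),\qquad z_a(\mu)=\int\psi_a\,d\mu=\langle a,\operatorname{attn}(\mu)-\operatorname{attn}(\delta_0)\rangle.$$
The seminorm $|a|_*=\|\psi_a\|_\infty=\|z_a\|_\infty$ satisfies $|a|_*\le2C_f\|a\|_\infty$.

**Theorem 1.**

(i) *Let $u=\log(1/\eta)$ and $\ell=2u/\log u$. As $\eta\to0$, we have $Q(\eta)\sim\ell^d/d!$ and $\log V(\eta)\sim u\ell^d/(d+1)!$. As $m_1\to\infty$,*
$$\log\frac1\epsilon\sim\kappa_d(\log m_1)^{\frac1{d+1}}(\log\log m_1)^{\frac d{d+1}},\qquad\kappa_d=\frac12\Big(\frac{(d+1)!}{(d+1)^d}\Big)^{\frac1{d+1}},$$
*and $Q\asymp(\log m_1/\log\log m_1)^{d/(d+1)}$.*

(ii) *For small $\eta$ there is a set $\mathbf T_\eta$ of $O(Q(\eta))$ queries such that $\|a-\Pi_\eta a\|_\infty\lesssim\eta\|a\|$ for all $a\in\mathcal H_k$. Here $\Pi_\eta$ is the orthogonal projection onto $\operatorname{span}\{k(x,\cdot):x\in\mathbf T_\eta\}$.*

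(iii) *For small $\eta$, the ball $\mathbb B$ contains an $\eta$-net for $|\cdot|_*$ with at most $\tau(\eta)V(\eta)e^{O(Q(\eta))}$ elements.*

## 3 Main Results

### 3.1 Approximation of Barron functionals

We work with the symmetric dictionary
$$\mathcal D=\big\{\phi_{a,t,\theta}=t^{-1}\cos(tz_a+\theta):\ a\in\mathbb B,\ t\in\{1,2,4,\dots\},\ \theta\in\mathbb R\big\}.$$

**Lemma 1.** *There is a constant $B$ such that $\varphi_\rho$ lies in the uniform closure of $B\operatorname{conv}\mathcal D$ for every $\rho\in\mathcal M$.*

Let $\mathbf T=\mathbf T_{1/m_1}$, and let $\mathcal A\subset\mathbb B$ be the image under $\Pi_{1/m_1}$ of the $1/m_1$-net in Theorem 1(iii). Set
$$W=\frac1{4C_f}\min\Big\{\frac{m_2}4,\frac{\sqrt{m_2\log m_1}}8\Big\}.$$
Let $\mathcal D_0$ be the finite family of atoms $\phi_{a,t,\theta}$ with $a\in\mathcal A$, $t\le\min\{W,m_1\}$ and $\theta\in\{2\pi j/m_1:0\le j<m_1\}$. Let $\mathcal W$ be a finite $1/m_1$-net, in $\ell^1$, of the ball $\{w\in\mathbb R^{\mathcal D_0}:\|w\|_1\le B\}$. All nets are taken inside the set they cover. For $w\in\mathcal W$ put $\varphi_w=\sum_{\phi\in\mathcal D_0}w_\phi\phi$, which is zero if $\mathcal D_0$ is empty.

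**Theorem 2.**

(i) *For every $\rho\in\mathcal M$ there is $w^0\in\mathcal W$ with $\|\varphi_{w^0}-\varphi_\rho\|_\infty^2\lesssim R_2+m_1^{-2}$.*

(ii) *For $w\in\mathcal W$ and $1/m_1\le\eta\le1$, there is an encoder $H_{w,\eta}$ of type $\big(2\lceil\eta^{-2}(\log m_1)^{d+1}\rceil,|\mathbf T|\big)$ with $\|H_{w,\eta}-\varphi_w\|_\infty\lesssim\eta$.*

(iii) *There is a linear space $\mathcal L$ of functionals with $\dim\mathcal L\le m_1R_1$ such that every $\phi\in\mathcal D$ is within uniform distance $O(\epsilon/Q)$ of $\mathcal L$.*

### 3.2 Distribution regression with Transformers

Let $\mathcal E_D(\varphi)=m_1^{-1}\sum_i(\varphi(\mu_i)-y_i)^2$ be the unobserved first-stage empirical error. Our oracle inequality applies to its approximate minimizers.

**Theorem 3.** *Let $\rho$ be any law on $P(\Omega)\times[-M,M]$. Let $\varphi_0$ be a fixed element and $\hat\varphi$ a random element of $B\operatorname{conv}\mathcal D$. Then*
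$$\mathbb E\|\hat\varphi-\varphi_0\|_\rho^2\lesssim R_1+\|\varphi_0-\varphi_\rho\|_\rho^2+\mathbb E\big[\mathcal E_D(\hat\varphi)-\mathcal E_D(\varphi_0)\big]_+.$$

We next estimate $\mathcal E_D$ from the tokens. Let $J$ be a Poisson variable with mean $m_2/4$. For a real $\psi\in C(\Omega)$ define
$$U_i(\psi)=\mathbb E_J\prod_{j=1}^{\min\{J,m_2\}}\Big(1+\frac{4\mathrm i\,\psi(x_{i,j})}{m_2}\Big).$$
This is a nearly unbiased estimate of $\exp(\mathrm i\int\psi\,d\mu_i)$. For $\phi=\phi_{a,t,\theta}$ and $\phi'=\phi_{a',t',\theta'}$, we estimate $\phi(\mu_i)$ and $\phi(\mu_i)\phi'(\mu_i)$ by
$$U_i^\phi=\frac1t\operatorname{Re}\big[e^{\mathrm i\theta}U_i(t\psi_a)\big],\qquad U_i^{\phi,\phi'}=\frac1{2tt'}\sum_\pm\operatorname{Re}\big[e^{\mathrm i(\theta\pm\theta')}U_i(t\psi_a\pm t'\psi_{a'})\big].$$
The corrected empirical error is
$$\tilde{\mathcal E}(w)=\frac1{m_1}\sum_{i=1}^{m_1}\Big(\sum_{\phi,\phi'}w_\phi w_{\phi'}U_i^{\phi,\phi'}-2y_i\sum_\phi w_\phi U_i^\phi+y_i^2\Big).$$

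**Theorem 4.** *The following bounds hold uniformly over $\rho\in\mathcal M$. In both parts the encoders use $O((\log m_1/\log\log m_1)^d)$ queries.*

(i) *Let $\hat w$ minimize $\tilde{\mathcal E}$ over $\mathcal W$. The encoder $\hat H=H_{\hat w,\sqrt{R_1}}$ has $m_1^{1/2+o(1)}$ parameters and satisfies*
$$\mathbb E\|\hat H-\varphi_\rho\|_\rho^2\lesssim R_1+R_2.$$

(ii) *Let $\mathcal H=\{H_{w,R_1}:w\in\mathcal W\}$, whose elements have $m_1^{1+o(1)}$ parameters. The ERM estimator (1) satisfies*
$$\mathbb E\|\varphi_{\hat D,\mathcal H}-\varphi_\rho\|_\rho^2\lesssim R_1+\frac1{m_2}.$$

Our main theorem says that no estimator improves on part (i).

**Theorem 5.** *With the infimum taken over all estimators based on $\hat D$,*
$$\inf_{\hat\varphi}\sup_{\rho\in\mathcal M}\mathbb E\|\hat\varphi-\varphi_\rho\|_\rho^2\ \asymp\ \epsilon\sqrt{\frac{\log Q}{Q\,m_1}}+\frac1{m_2\min\{m_2,\log m_1\}}.$$
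*If the measures $\mu_i$ are observed exactly, the minimax risk has the order of the first term $R_1$. Moreover,*
$$R_1=m_1^{-1/2}\exp\Big\{-(\kappa_d+o(1))(\log m_1)^{\frac1{d+1}}(\log\log m_1)^{\frac d{d+1}}\Big\}.\tag{3}$$

**Remark 1.** For $d=1$, the exponent in (3) is $-(\frac12+o(1))\sqrt{\log m_1\log\log m_1}$. If the sequences have different lengths, Theorem 4 applies after each is cut to the shortest length.

## 4 Conclusion and Discussion

Theorem 5 determines the statistical cost of both sampling stages in this model, and Theorem 4 shows that a single encoder block is enough to attain it.

### 4.1 Sequence length

The minimax risk has the same order as with exactly observed measures if and only if
$$m_2\gtrsim\frac1{R_1\log m_1}=m_1^{1/2+o(1)}.$$
Our guarantee for uncorrected ERM needs one more factor of $\log m_1$. If the total number of tokens $N=m_1m_2$ is fixed, the best risk is $N^{-1/3+o(1)}$. It is obtained with $m_1=N^{2/3+o(1)}$ and $m_2=N^{1/3+o(1)}$.

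### 4.2 Origin of the first-stage rate

Frequencies of norm below a small multiple of $Q/\epsilon$ are approximated by a linear space that is cheap to learn. Higher frequencies have total amplitude $O(\epsilon/Q)$ by the Barron condition. Identifying one active frequency near this threshold takes about $Q\log Q$ bits. These two quantities give $R_1=(\epsilon/Q)\sqrt{Q\log Q/m_1}$.

### 4.3 Scope

The results are statistical. We do not claim that the criteria can be minimized efficiently, and we do not track the dependence of constants on $d$. Our encoders have the architecture of Liu and Zhou (2026a) but different parameter constraints, so we make no assertion about ERM over their particular hypothesis space.

## 5 Proof of Main Results

In this section $n=m_1$ and $m=m_2$. We use repeatedly that the Euclidean unit ball of $\mathbb R^j$ has volume $j^{-j/2}e^{O(j)}$. The definitions give, for $s\ge1$ and $s\eta\le1$,
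$$s^{Q(s\eta)}\le\frac{V(\eta)}{V(s\eta)}\le s^{Q(\eta)},\qquad\tau(\eta)\le\tau(s\eta)\le s\,\tau(\eta).\tag{4}$$

### 5.1 Proof of Theorem 1

Let $\gamma(x)=e^{-|x|^2/\alpha^2}$. Let $T_\nu$ be the tensor Chebyshev polynomials, orthonormal for the product arcsine law $\varpi$ on $\Omega$. They satisfy $\|T_\nu\|_\infty\le2^{d/2}$.

**Lemma 2.** *The space $\mathcal H_k$ consists of the functions $a=\gamma\sum_\nu\beta_\nu T_\nu$ with $\sum_\nu\beta_\nu^2/\lambda_\nu^2<\infty$, and $\|a\|^2\asymp\sum_\nu\beta_\nu^2/\lambda_\nu^2$.*

*Proof.* We have $k(x,x')=\gamma(x)\gamma(x')\sum_\nu\lambda_\nu^2(2x)^\nu(2x')^\nu$. By uniqueness of power series, the functions $\lambda_\nu\gamma(x)(2x)^\nu$ form an orthonormal basis of $\mathcal H_k$ (Steinwart et al., 2006). It suffices to show that the changes of basis to and from $\{\lambda_\nu\gamma T_\nu\}$ are bounded on $\ell^2$. By taking tensor products, we may assume $d=1$.

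Put $\tilde T_0=1$ and $\tilde T_j(\cos\vartheta)=2\cos j\vartheta$, so that $\tilde T_j=\sqrt2\,T_j$ for $j\ge1$. For $j\ge1$,
$$(2x)^j=\sum_{i\le j/2}\binom ji\tilde T_{j-2i},\qquad\tilde T_j=\sum_{i\le j/2}(-1)^i\frac j{j-i}\binom{j-i}i(2x)^{j-2i}.$$
After scaling by the $\lambda_j$, the $(j-2i,j)$ entry of either matrix has modulus at most
$$2\binom ji\frac{\lambda_j}{\lambda_{j-2i}}=\frac{2(2\alpha^2)^{-i}}{i!}\Big(\prod_{s=1}^i\frac{j-i+s}{j-2i+s}\Big)^{1/2}\le\frac{2\alpha^{-2i}}{i!},$$
because the product is at most $\binom{2i}i\le4^i$. Summing over diagonals bounds both operator norms by $2e^{1/\alpha^2}$. ∎

**Step 1: part (i).** Since $d^{-|\nu|}|\nu|!\le\nu!\le|\nu|!$,
$$\log(1/\lambda_\nu)=\tfrac12|\nu|\log|\nu|+O(|\nu|).$$
Thus $\log(1/\lambda_\nu)=u|\nu|/\ell+o(u)$ uniformly for $|\nu|\le2\ell$. Also, for small $\eta$,
$$\sum_{|\nu|>2\ell}\lambda_\nu\le\eta^{2-o(1)}<\eta.\tag{5}$$
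The formulas for $Q(\eta)$ and $\log V(\eta)$ follow by Riemann sums. Indeed, the standard simplex has volume $1/d!$, and the integral of $1-\sum_jx_j$ over it is $1/(d+1)!$.

At $\eta=\epsilon$, equation (2) gives $\log V(\epsilon)=\frac12\log n+O(u)$. Hence
$$\frac{2^du^{d+1}}{(d+1)!(\log u)^d}\sim\frac12\log n,\qquad\log u\sim\frac{\log\log n}{d+1}.$$
Solving for $u$ proves (i), and also (3). We record the consequences
$$\epsilon=n^{-o(1)},\qquad\log\frac1\epsilon\lesssim Q\log Q,\qquad\log n\le Q^3,\qquad V(\epsilon)\lesssim\sqrt n.\tag{6}$$
Moreover, $Q(\eta)\sim Q$ whenever $\log(1/\eta)\sim\log(1/\epsilon)$.

**Step 2: part (ii).** Let $L=\lceil2\ell\rceil$. For $a\in\mathbb B$, expanded as in Lemma 2, put $p_a=\sum_{|\nu|\le L}\beta_\nu T_\nu$. By (5), $\|a-\gamma p_a\|_\infty\lesssim\eta$.

Let $\mathbf T_\eta$ be the tensor grid with $\lceil\pi dL\rceil$ Gauss–Chebyshev nodes in each coordinate. It has $O(Q(\eta))$ points. Every polynomial $p$ of degree at most $L$ satisfies
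$$\|p\|_\infty\le2\max_{\mathbf T_\eta}|p|,\qquad\frac1{|\mathbf T_\eta|}\sum_{x\in\mathbf T_\eta}p(x)^2=\int p^2\,d\varpi.\tag{7}$$
The identity is exactness of Gaussian quadrature. The inequality follows from Bernstein's inequality for trigonometric polynomials, since each angle is within $1/(2dL)$ of a node angle.

Now $a'=a-\Pi_\eta a$ lies in $\mathbb B$ and vanishes on $\mathbf T_\eta$. Hence $p_{a'}=O(\eta)$ on $\mathbf T_\eta$, and by (7) on all of $\Omega$. This proves (ii).

**Step 3: part (iii).** For $a\in\mathbb B$, the vector $(\beta_\nu)_{\nu\in\Lambda(\eta)}$ lies in a constant multiple of the ellipsoid with semiaxes $\lambda_\nu\ge\eta$. By comparing volumes, this set is covered by $V(\eta)e^{O(Q(\eta))}$ Euclidean balls of radius $\eta$. The remaining coefficients have $\ell^2$ norm $O(\eta)$.

By (7), the vectors $(p_a(x)/\eta)_{x\in\mathbf T_\eta}$ arising from one such ball lie in a Euclidean ball of radius $O(|\mathbf T_\eta|^{1/2})$. By volume again, that ball meets only $e^{O(Q(\eta))}$ unit lattice cubes. Using the inequality in (7), we conclude that $2\mathbb B$ is a union of $V(\eta)e^{O(Q(\eta))}$ cells, within each of which $\|(a-a')f\|_\infty\le c_1\eta$ for a constant $c_1$.

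Choose $a_0$ with $\|1-a_0f\|_\infty+\eta\|a_0\|\le2\tau(\eta)$. For $|s|\le1/(2\tau(\eta))$ we then have
$$\|s\eta a_0\|\le1,\qquad\|s\eta a_0f-s\eta\|_\infty\le\eta.$$
Suppose that $a_1,\dots,a_N\in\mathbb B$ have mutual $|\cdot|_*$-distances greater than $(2c_1+2)\eta$. Consider the elements $a_i+s\eta a_0\in2\mathbb B$, where $s$ runs over the multiples of $c_1+2$ in $[0,1/(2\tau(\eta))]$. After multiplication by $f$, two of them are at uniform distance at least
$$\|(a_i-a_{i'})f+(s-s')\eta\|_\infty-\eta>c_1\eta.$$
For $i=i'$ this follows from the spacing of $s$. For $i\ne i'$ it follows because the displayed norm is at least $\frac12|a_i-a_{i'}|_*$.

These elements therefore lie in distinct cells, so $N\le\tau(\eta)V(\eta)e^{O(Q(\eta))}$. A maximal separated set is a $(2c_1+2)\eta$-net. Rescaling $\eta$ and using (4) proves (iii). ∎

### 5.2 Proof of Theorem 2

*Proof of Lemma 1.* For $\omega\in\mathcal H_k$, let $t$ be the least power of two with $t\ge\max\{1,\|\omega\|\}$. For a suitable phase $\theta'$,
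$$\cos(\langle\omega,\operatorname{attn}(\cdot)\rangle+\theta)=t\,\phi_{\omega/t,t,\theta'},\qquad t\le2\max\{1,\|\omega\|\}.\tag{8}$$
Since $\Phi$ is real and $\Phi(0)=0$,
$$\varphi_\rho=\int\big[\cos(\langle\omega,\operatorname{attn}(\cdot)\rangle+\theta(\omega))-\cos\theta(\omega)\big]F(d\omega).$$
It suffices to show that the integrand belongs to $O(\|\omega\|)\,\overline{\operatorname{conv}}\,\mathcal D$. For $\|\omega\|\ge1$ this follows from (8).

For $0<\|\omega\|<1$, fix a smooth compactly supported $\chi$ equal to one on $[-C_f,C_f]$. The integrand equals $\|\omega\|\,g(\langle\omega/\|\omega\|,\operatorname{attn}(\cdot)\rangle)$, where
$$g(v)=\chi(v)\,\frac{\cos(\|\omega\|v+\theta)-\cos\theta}{\|\omega\|}.$$
The function $g$ and its first three derivatives are bounded uniformly in $\omega$ and $\theta$. Hence $\int(1+|s|)|\hat g(s)|\,ds\lesssim1$. Fourier inversion and (8) finish the proof. ∎

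The atoms satisfy
$$\|\phi_{a,t,\theta}\|_\infty\le1/t,\qquad\|\phi_{a,t,\theta}-\phi_{a',t,\theta'}\|_\infty\le|a-a'|_*+|\theta-\theta'|.\tag{9}$$

**Step 1: part (i).** By Theorem 1, $\mathcal A$ is an $O(1/n)$-net of $\mathbb B$ for $|\cdot|_*$. By (9), each atom is therefore within $O(1/W+1/n)$ of $\mathcal D_0\cup\{0\}$. Apply Lemma 1 and note that $W^{-2}\asymp R_2$.

**Step 2: part (ii).** We use the sampling argument of Barron (1993). Each atom has the form $g(z_a)$ with $|g'|\le1$ and $|z_a|\le2C_f$. On this range,
$$g(z)=g(-2C_f)+\int_{-2C_f}^{2C_f}g'(s)\mathbf 1_{\{z>s\}}\,ds.$$
Replacing the indicator by $\sigma(n(z-s))-\sigma(n(z-s)-1)$ costs at most $1/n$. Thus $\varphi_w$ is within $B/n$ of a constant plus $B'$ times the expectation of a random signed ramp in some $z_a$, where $a\in\mathcal A$ and $B'\le4C_fB$.

Each ramp is bounded by one and is an $n$-Lipschitz function of $\Pi_{1/n}\operatorname{attn}(\mu)$. This vector lies in a ball of radius $C_f$ and dimension $|\mathbf T|\lesssim(\log n)^d$. The ball has an $n^{-2}$-net of log-cardinality $O((\log n)^{d+1})$. By Hoeffding's inequality and a union bound, some average of $\lceil\eta^{-2}(\log n)^{d+1}\rceil$ sampled ramps is uniformly within $O(\eta)$ of the expectation.

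For $a\in\mathcal A$, the reproducing property makes $z_a(\mu)$ an affine function of $[\operatorname{attn}(\mu)]_{\mathbf T}$. The approximant is therefore an encoder of the stated type.

**Step 3: part (iii).** Let $A_0\ge1$ be a constant to be chosen. Let $\mathcal N$ be the $A_0\epsilon$-net of Theorem 1(iii), and put $t_*=Q/(2eA_0\epsilon)$. Atoms with $t>t_*$ are within $1/t_*$ of zero.

Suppose that $t\le t_*$. Choose $a'\in\mathcal N$ with $|a-a'|_*\le A_0\epsilon$, and put $b=\Pi_{\epsilon/Q}(a-a')$. Then $|a-a'-b|_*\lesssim\epsilon/Q$, so $|b|_*\le2A_0\epsilon$. Up to $O(\epsilon/Q)$, the atom $\phi_{a,t,\theta}$ equals $t^{-1}\cos(tz_{a'}+\theta+tz_b)$. Expand this in powers of $z_b$ to degree $Q-1$. The remainder is at most
$$\frac{t^{Q-1}(2A_0\epsilon)^Q}{Q!}\le\frac1{t_*}\Big(\frac{2eA_0\epsilon t_*}Q\Big)^Q=\frac1{t_*}.$$

Let $\mathcal L$ be spanned by the functionals $p\cos(tz_{a'})$ and $p\sin(tz_{a'})$. Here $a'\in\mathcal N$, $t\le t_*$ is dyadic, and $p$ is a polynomial of degree less than $Q$ in the $O(Q)$ variables $z_{k(x,\cdot)}$, $x\in\mathbf T_{\epsilon/Q}$. All the Taylor polynomials above lie in $\mathcal L$.

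The polynomials $p$ form a space of dimension $e^{O(Q)}$, and there are $O(\log n)$ values of $t$. By (2), (4) and (6), for large $n$,
$$\dim\mathcal L\le\tau(A_0\epsilon)V(A_0\epsilon)e^{c_2Q}\le A_0^{1-Q/2}e^{c_2Q}\epsilon\sqrt n,$$
where $c_2$ does not depend on $A_0$. For a large constant $A_0$, this is at most $e^{-Q}\epsilon\sqrt n\le nR_1$. ∎

### 5.3 Proof of Theorem 3

Identify a functional with its values at $\mu_1,\dots,\mu_n$, and write $\langle g,h\rangle_n=n^{-1}\sum_ig_ih_i$.

**Lemma 3.** *Fix any $\mu_1,\dots,\mu_n$. Let $\xi_1,\dots,\xi_n$ be independent, centered and bounded by a constant $b$. Then*
$$\mathbb E\sup_{h\in\operatorname{conv}\mathcal D}\Psi(h)\lesssim R_1,\qquad\text{where }\Psi(h)=\langle\xi,h\rangle_n-\|h\|_n^2.$$
*The implied constant may also depend on $b$.*

*Proof.* By (9) and Theorem 1(iii), $\mathcal D$ has a uniform $\eta$-net of size at most $\eta^{-2}V(\eta)e^{O(Q(\eta))}$. Take such nets $\mathcal D_1$ at the scale $\eta_1=\epsilon Q^{-1}(\log n)^{-d-1}$ and $\mathcal D_2$ at the scale $1/n$. By Theorem 1(i), (4) and (6),
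$$|\mathcal D_1|\le\sqrt n\,e^{O(Q\log Q)},\qquad\log|\mathcal D_2|\lesssim(\log n)^{d+1}.$$
Replacing $\mathcal D$ by $\mathcal D_2$ changes the supremum by $O(1/n)$.

Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the orthogonal complement of $\mathcal L$. Then $\Psi(h)=\Psi(h-Ph)+\Psi(Ph)$. The first term is at most $\frac14\|\xi-P\xi\|_n^2$, whose mean is at most $b^2\dim\mathcal L/(4n)\lesssim R_1$.

For $\phi\in\mathcal D_2$, let $\phi^\circ$ be a nearest element of $\mathcal D_1$. Put
$$S_1=P\mathcal D_1,\qquad S_2=\{P(\phi-\phi^\circ):\phi\in\mathcal D_2\}.$$
The elements of $S_1$ have norm at most $r_1=O(\epsilon/Q)$ by Theorem 2(iii). Those of $S_2$ have norm at most $r_2=\eta_1$.

For $h\in\operatorname{conv}\mathcal D_2$, we have $Ph=v_1+v_2$ with $v_j\in\operatorname{conv}S_j$. Let $v_j'$ be the average of $K_j$ random elements of $S_j$ with mean $v_j$, all drawn independently. For every $\xi$, the expectation over these draws satisfies
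$$\mathbb E'\Psi(v_1'+v_2')\ge\Psi(Ph)-r_1^2/K_1-r_2^2/K_2.$$
There are at most $(e(1+|S_j|/K_j))^{K_j}$ possible averages $v_j'$. For each fixed $v$, Hoeffding's lemma gives $\mathbb E\exp(2n\Psi(v)/b^2)\le1$. Bounding a maximum of exponentials by their sum, we obtain
$$\mathbb E\sup_h\Psi(Ph)\lesssim\sum_{j=1}^2\Big[\frac{K_j}n\log\Big(e+\frac{e|S_j|}{K_j}\Big)+\frac{r_j^2}{K_j}\Big].$$

Take $K_1=\lceil\epsilon\sqrt n\,Q^{-3/2}(\log Q)^{-1/2}\rceil$. By (6), the logarithm for $j=1$ is $O(Q\log Q)$, so that summand is $O(R_1)$. Take $K_2=\lceil\eta_1\sqrt n\rceil$. The summand for $j=2$ is then $O(\epsilon/(Q\sqrt n))=O(R_1)$. ∎

Now let $h=\hat\varphi-\varphi_0$, which belongs to $\mathcal G=2B\operatorname{conv}\mathcal D$. Put $\xi_i=y_i-\varphi_\rho(\mu_i)$ and $r=\varphi_\rho-\varphi_0$. Since
$$\mathcal E_D(\hat\varphi)-\mathcal E_D(\varphi_0)=\|h\|_n^2-2\langle\xi+r,h\rangle_n,$$
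we have
$$\tfrac14\|h\|_n^2\le\mathcal E_D(\hat\varphi)-\mathcal E_D(\varphi_0)+2\|r\|_n^2+\sup_{g\in\mathcal G}\big\{2\langle\xi,g\rangle_n-\tfrac14\|g\|_n^2\big\}.\tag{10}$$
Conditionally on the $\mu_i$, a rescaling of Lemma 3 bounds the mean of the supremum by $O(R_1)$.

To pass to the population norm, let $\|\cdot\|_{n'}$ be the empirical norm of an independent copy of the sample. We have
$$\|g\|_{n'}^2-3\|g\|_n^2=2\big(\|g\|_{n'}^2-\|g\|_n^2\big)-\big(\|g\|_{n'}^2+\|g\|_n^2\big).$$
Symmetrization with Rademacher signs $\varepsilon_i$ gives the first inequality below. The second follows from Lemma 5, since $x^2$ is $4B$-Lipschitz on $[-2B,2B]$. The third is Lemma 3:
$$\begin{aligned}\mathbb E\sup_{g\in\mathcal G}\big\{\|g\|_\rho^2-3\|g\|_n^2\big\}&\le2\,\mathbb E\sup_{g\in\mathcal G}\big\{2\langle\varepsilon,g^2\rangle_n-\|g\|_n^2\big\}\\&\le2\,\mathbb E\sup_{g\in\mathcal G}\big\{8B\langle\varepsilon,g\rangle_n-\|g\|_n^2\big\}\lesssim R_1.\end{aligned}$$
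Together with (10), this proves Theorem 3. ∎

### 5.4 Proof of Theorem 4

**Lemma 4.** $\ \mathbb E\max_{w\in\mathcal W}|\tilde{\mathcal E}(w)-\mathcal E_D(\varphi_w)|\lesssim R_2+n^{-3/4}$.

*Proof.* Assume that $\mathcal D_0$ is nonempty, since otherwise the difference vanishes. Expand $\mathcal E_D(\varphi_w)$ and convert products of cosines into sums. The maximum is then at most $B^2+2MB$ times the largest of $O(|\mathcal D_0|^2)$ quantities of the form
$$\Big|\frac1{sn}\sum_{i=1}^n\zeta_i\Big(U_i(\psi)-e^{\mathrm i\int\psi\,d\mu_i}\Big)\Big|.\tag{11}$$
Here $(\zeta_i,s,\psi)$ is either $(y_i/M,\,t,\,t\psi_a)$ or $(1,\,tt',\,t\psi_a\pm t'\psi_{a'})$. In both cases $s\ge1$, and $b=\|\psi\|_\infty$ is at most $4C_f\min\{s,W\}$. In particular, $b\le m/4$ and $b^2\le m\log n/64$.

Condition on $D$ and extend the $i$th sequence to an infinite sample from $\mu_i$. Put $Z_j=\prod_{l\le j}(1+4\mathrm i\psi(x_{i,l})/m)$. The Poisson generating function gives
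$$\mathbb EZ_J=e^{\mathrm i\int\psi\,d\mu_i},\qquad\mathbb E|Z_J|^2\le e^{4b^2/m}.$$
Each factor of $Z_j$ has modulus in $[1,\sqrt2]$. The bias of $U_i(\psi)$ is therefore at most
$$2\,\mathbb E\big[2^{J/2}\mathbf 1_{\{J>m\}}\big]\le2\cdot2^{-m/2}\,\mathbb E2^J=2\cdot2^{-m/2}e^{m/4}\le2e^{-m/11}.$$
Also $|U_i(\psi)|\le e^{8b^2/m}\le n^{1/8}$. Since $|Z_{\min\{J,m\}}|\le|Z_J|$, Jensen's inequality gives
$$\operatorname{Var}U_i(\psi)\le e^{4b^2/m}-1+4e^{-m/11}\lesssim s^2n^{1/16}/m.$$

We have $\log|\mathcal D_0|\lesssim(\log n)^{d+1}$. By Lemma 6, the expected maximum of (11) is at most a constant times
$$e^{-m/11}+\Big(\frac{n^{1/16}(\log n)^{d+1}}{mn}\Big)^{1/2}+\frac{n^{1/8}(\log n)^{d+1}}n.$$
The first term is $O(m^{-2})$. The second is at most $(m\log n)^{-1}+n^{-15/16}(\log n)^{d+2}$. The third is $O(n^{-3/4})$. ∎

Let $\varphi_0=\varphi_{w^0}$ be given by Theorem 2(i). The sizes of the encoders follow from Theorems 1 and 2(ii), since $R_1=n^{-1/2-o(1)}$.

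**Part (i).** The choice of $\hat w$ and Lemma 4 give
$$\mathbb E[\mathcal E_D(\varphi_{\hat w})-\mathcal E_D(\varphi_0)]_+\lesssim R_1+R_2.$$
By Theorem 3, $\mathbb E\|\varphi_{\hat w}-\varphi_\rho\|_\rho^2\lesssim R_1+R_2$. Finally, $\|\hat H-\varphi_{\hat w}\|_\infty^2\lesssim R_1$.

**Part (ii).** Write the ERM estimator as $H_{\bar w,R_1}$. Theorem 2(ii) and boundedness give $\mathcal E_{\hat D}(\varphi_{\bar w})\le\mathcal E_{\hat D}(\varphi_0)+O(R_1)$.

Each atom is a 1-Lipschitz function of some $z_a$, and $\mathbb E|z_a(\hat\mu)-z_a(\mu)|^2\le C_f^2/m$. Hence, for a fresh pair $(\mu,\hat\mu)$ and every $w\in\mathcal W$,
$$\mathbb E|\varphi_w(\hat\mu)-\varphi_w(\mu)|^2\le B^2C_f^2/m.\tag{12}$$
The pairs $(\hat\mu_i,y_i)$ are independent with a common law $\hat\rho$, whose regression function is $\varphi_{\hat\rho}(\hat\mu)=\mathbb E[\varphi_\rho(\mu)\mid\hat\mu]$. Jensen's inequality and (12) give
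$$\|\varphi_0-\varphi_{\hat\rho}\|_{\hat\rho}^2\le\mathbb E|\varphi_0(\hat\mu)-\varphi_\rho(\mu)|^2\lesssim1/m+n^{-2}.$$
Theorem 3, applied to $\hat\rho$, yields $\mathbb E\|\varphi_{\bar w}-\varphi_0\|_{\hat\rho}^2\lesssim R_1+1/m$. By (12), the same bound holds in $\|\cdot\|_\rho$. Parts (i) and (ii) of Theorem 2 finish the proof. ∎

### 5.5 Proof of Theorem 5

The upper bound is Theorem 4(i), and (3) was proved in Section 5.1. If the $\mu_i$ are observed, we can draw $n$ tokens from each and obtain the bound $O(R_1)$.

Steps 1–4 prove the lower bound $R_1$, even when the $\mu_i$ are observed. Step 5 proves the lower bound $R_2$. In all constructions the label takes the values $\pm M$, so its conditional law is determined by the regression function. We abbreviate $\Lambda=\Lambda(\epsilon)$, $V=V(\epsilon)$ and $\tau=\tau(\epsilon)$.

**Step 1: many integer frequencies.** For $\beta\in\mathbb R^\Lambda$, put $a_\beta=\epsilon\gamma\sum_{\nu\in\Lambda}\beta_\nu T_\nu$. Let
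$$E=\Big\{\beta:\sum_{\nu\in\Lambda}\epsilon^2\beta_\nu^2/\lambda_\nu^2\le1\Big\}.$$
This ellipsoid contains the unit ball and has volume $VQ^{-Q/2}e^{O(Q)}$. By Lemma 2, $\|a_\beta\|\lesssim1$ on $E$.

Expanding the determinant and using orthonormality gives $\int\det[T_\nu(x_q)]^2\,d\varpi^{\otimes Q}=Q!$. Fix points $x_1,\dots,x_Q$ at which the squared determinant is at least $Q!$. Define
$$G\beta=\big((a_\beta f)(x_q)/\epsilon\big)_{q=1}^Q.$$
The entries of $G$ are $O(1)$, and
$$|\det G|\ge Q^{Q/2}e^{-O(Q)},\qquad\operatorname{vol}(GE)\ge Ve^{-O(Q)}.\tag{13}$$
For a further point $x_0\in\Omega$, define
$$G_0\beta=G\beta-\epsilon^{-1}(a_\beta f)(x_0)\mathbf 1,\qquad\mathbf 1=(1,\dots,1).$$
We claim that $x_0$ and a constant $A_1\ge1$ can be chosen so that
$$|G_0(A_1E)\cap\mathbb Z^Q|\ge3\epsilon\sqrt n.\tag{14}$$

For any symmetric convex body $E'$, averaging over translations shows that some translate contains at least $\operatorname{vol}(E')$ integer points. Subtracting one of them shows that $2E'$ contains that many too. Let $a_0$ be the element of $\{a_\beta\}$ with $(a_0f)(x_q)=1$ for $1\le q\le Q$. By the definition of $\tau$, one of two cases occurs.

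*Case 1: $|1-(a_0f)(x_0)|\ge\tau/2$ for some $x_0$.* The map $G_0G^{-1}$ has the form $v\mapsto v-l(v)\mathbf 1$, where $l$ is linear and $l(\mathbf 1)=(a_0f)(x_0)$. Its determinant is $1-l(\mathbf 1)$. By (13), $G_0(A_1E)$ contains at least $A_1^Q\tau Ve^{-O(Q)}$ integer points.

*Case 2: $\epsilon\|a_0\|\ge\tau/2$.* Take $x_0=x_Q$. At least $A_1^QVe^{-O(Q)}$ vectors $\beta\in A_1E$ have $G\beta\in\mathbb Z^Q$, and hence $G_0\beta\in\mathbb Z^Q$. If two of them have the same image under $G_0$, their functions $a_\beta$ differ by an integer multiple of $\epsilon a_0$. Since $\|a_\beta\|\lesssim A_1$, each image occurs $O(A_1/\tau)$ times.

In both cases the count is at least $A_1^{Q-1}\tau Ve^{-O(Q)}$. By (2), a large constant $A_1$ gives (14).

**Step 2: many small perturbations.** Let $\varsigma_1\ge\dots\ge\varsigma_Q$ be the singular values of $G$, and let $j=\lceil Q/2\rceil$. Since $\sum_i\varsigma_i^2\lesssim Q^2$, the arithmetic–geometric mean inequality gives $\varsigma_1\cdots\varsigma_j\le Q^{j/2}e^{O(Q)}$. By (13),
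$$\varsigma_j^{Q-j}\ge Q^{(Q-j)/2}e^{-O(Q)},\qquad\text{so}\qquad\varsigma_j\gtrsim\sqrt Q.$$

Intersect the span of the first $j$ right singular vectors with $\{\beta:(a_\beta f)(x_0)=0\}$. On this subspace, $G_0=G$ and $|G\beta|\gtrsim\sqrt Q\,|\beta|$. Its image $Z$ has dimension $j'\ge Q/2-1$. Put $h=Q^{-1/3}$. Since $E$ contains the unit ball, $Z\cap[-h,h]^Q\subset G_0E$ for large $n$.

Let $\Delta$ be a maximal subset of $Z\cap[-h,h]^Q$ with mutual Euclidean distances at least one. By Lemma 7, this section of the cube has volume at least $(2h)^{j'}$. It is covered by the unit balls centered at the points of $\Delta$. Hence $|\Delta|\ge(h\sqrt{j'})^{j'}e^{-O(Q)}$, and
$$\log|\Delta|\gtrsim Q\log Q.\tag{15}$$

**Step 3: the hypotheses.** Let $X_1,\dots,X_Q$ be independent, each a sum of four independent uniform variables on $[0,1]$. Take as input the random probability measure
$$\mu_X=\delta_{x_0}+\frac1{4Q}\sum_{q=1}^QX_q(\delta_{x_q}-\delta_{x_0}).$$
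For each $v\in G_0((A_1+1)E)$, fix a preimage $\beta\in(A_1+1)E$ and put $\omega_v=8\pi Qa_\beta/\epsilon$. Then, for a constant phase $\theta_v$,
$$\|\omega_v\|\lesssim Q/\epsilon,\qquad\langle\omega_v,\operatorname{attn}(\mu_X)\rangle=\theta_v+2\pi v\cdot X.$$

Put $b=c_3\sqrt{Q\log Q/n}$ and $K=\lfloor c_4\epsilon/(Qb)\rfloor$, with small constants $c_3,c_4>0$. For large $n$ we have $1\le K\le\epsilon\sqrt n$. By (14), there is a set $S\subset G_0(A_1E)\cap\mathbb Z^Q$ with $|S|=K$ and $S\cap(-S)=\emptyset$. For $\mathbf v=(v_s)_{s\in S}\in\Delta^S$, define
$$\Phi_{\mathbf v}(g)=b\sum_{s\in S}\sin\langle\omega_{s+v_s},g\rangle,\qquad\varphi_{\mathbf v}=\Phi_{\mathbf v}\circ\operatorname{attn}.$$
Then $\Phi_{\mathbf v}(0)=0$ and $|\Phi_{\mathbf v}|\le Kb\le M/2$. The Barron constant of $\Phi_{\mathbf v}$ is $O(KbQ/\epsilon)$, which is at most $C$ for small $c_4$. The resulting laws therefore belong to $\mathcal M$.

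**Step 4: separation and testing.** Let $S'=\{s\in S:v_s\ne v_s'\}$. Write $e_v=\exp(\mathrm i\theta_v+2\pi\mathrm i\,v\cdot X)$. For $s\in S'$, put $g_s=e_{s+v_s}-e_{s+v_s'}$ and $g_{-s}=-\overline{g_s}$. Then
$$(\varphi_{\mathbf v}-\varphi_{\mathbf v'})(\mu_X)=\frac b{2\mathrm i}\sum_{s\in S'\cup(-S')}g_s.$$

We have $|\mathbb Ee^{2\pi\mathrm i\,v\cdot X}|=\prod_q\chi(v_q)$, where $\chi(x)=(\sin(\pi x)/(\pi x))^4$. For $|x|\le2h\le\frac12$ and every integer $l\ne0$,
$$\chi(x)\le e^{-x^2},\qquad\chi(l+x)\le(4h/l)^4.$$
The first bound and the separation of $\Delta$ give $2-2/e\le\mathbb E|g_s|^2\le4$. Summing the second bound over $\mathbb Z^Q$ gives
$$\sum_{s'\ne s}|\mathbb Eg_s\overline{g_{s'}}|\le4\big[(1+O(h^4))^Q-1\big]=O(Q^{-1/3}).$$
For large $n$, the Gram matrix of the $g_s$ thus has all eigenvalues in $[1,5]$. Consequently,
$$\tfrac12b^2|S'|\le\|\varphi_{\mathbf v}-\varphi_{\mathbf v'}\|_\rho^2\le3b^2|S'|.\tag{16}$$

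A Hamming ball of radius $K/2$ in $\Delta^S$ has at most $2^K|\Delta|^{K/2}$ elements. By (15), there are therefore $N$ vectors $\mathbf v$ at mutual Hamming distance at least $K/2$, with $\log N\gtrsim KQ\log Q$.

Two laws on $\{\pm M\}$ with means $r,r'\in[-M/2,M/2]$ have Kullback–Leibler divergence at most $4(r-r')^2/(3M^2)$. By (16), the divergences between the laws of $D$ are at most
$$4nKb^2/M^2=4c_3^2KQ\log Q/M^2.$$
Generating tokens from $D$ cannot increase them. For small $c_3$ they are at most $\frac14\log N$. Lemma 8 now gives a lower bound of order $Kb^2\asymp\epsilon b/Q\asymp R_1$.

**Step 5: the second-stage bound.** Let $x'=0$ and $x''=(1,0,\dots,0)$. Kernel interpolation gives $a\in\mathcal H_k$ with $\|a\|\lesssim1$, $(af)(x')=-\frac12$ and $(af)(x'')=\frac12$. For $\mu_p=(1-p)\delta_{x'}+p\delta_{x''}$, we have $\langle a,\operatorname{attn}(\mu_p)\rangle=p-\frac12$. Set
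$$L=\min\{m+1,\lceil\log n\rceil\},\qquad\eta=\frac1{8\sqrt{Lm}},\qquad p_j=\tfrac12+(j-\tfrac12)\eta\quad(0\le j\le L).$$
All $p_j$ lie in $[\frac14,\frac34]$. Let the input be $\mu_{p_j}$ with probability $2^{-L}\binom Lj$, and consider
$$\Phi_\pm(g)=\pm c_5\eta\sin(\pi\langle a,g\rangle/\eta).$$
For a small constant $c_5\le M$, both resulting laws belong to $\mathcal M$. Their regression functions equal $\mp c_5\eta(-1)^j$ at $\mu_{p_j}$, so they are at distance $2c_5\eta$.

The total variation distance between the two laws of one labelled sequence is
$$\frac{c_5\eta}M\Big\|2^{-L}\sum_{j=0}^L(-1)^j\binom Lj\mu_{p_j}^{\otimes m}\Big\|_1\le\eta\Big(\frac\eta2\Big)^L\sup_{p\in[1/4,3/4]}\big\|\partial_p^L\mu_p^{\otimes m}\big\|_1,\tag{17}$$
by the integral formula for an $L$th finite difference. If $L=m+1$, the derivative vanishes.

Otherwise $\log n\le L\le m$. The density of $\partial_p^L\mu_p^{\otimes m}$ with respect to $\mu_p^{\otimes m}$ is $L!$ times the $L$th elementary symmetric polynomial in the $m$ scores. These scores are independent and centered, with variance $1/(p(1-p))\le16/3$. Distinct monomials are orthogonal, so
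$$\big\|\partial_p^L\mu_p^{\otimes m}\big\|_1\le L!\binom mL^{1/2}\Big(\frac{16}3\Big)^{L/2}\le\Big(\frac{16Lm}3\Big)^{L/2}.$$
Thus (17) is at most $\eta(4\sqrt3)^{-L}\le1/(8n)$.

In either case, the two laws of $\hat D$ are within total variation distance $1/8$. Lemma 8 gives a lower bound of order $\eta^2\asymp R_2$. Since $\max\{R_1,R_2\}\ge(R_1+R_2)/2$, Theorem 5 follows. ∎

## Appendix

**Lemma 5** (contraction; Meir and Zhang, 2003). *Let $I$ be a bounded interval and $S\subset I^n$. Let $g:S\to\mathbb R$ be bounded, let $\chi$ be $L$-Lipschitz on $I$, and let the $\varepsilon_i$ be independent Rademacher signs. Then*
$$\mathbb E\sup_{h\in S}\Big\{g(h)+\sum_i\varepsilon_i\chi(h_i)\Big\}\le\mathbb E\sup_{h\in S}\Big\{g(h)+L\sum_i\varepsilon_ih_i\Big\}.$$

**Lemma 6** (Bernstein's maximal inequality). *Let $N\ge2$. Suppose that each of $Y_1,\dots,Y_N$ is an average of $n$ independent centered complex variables with modulus at most $H$ and variance at most $v$. Then, with an absolute constant,*
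$$\mathbb E\max_j|Y_j|\lesssim\sqrt{\frac{v\log N}n}+\frac{H\log N}n.$$

**Lemma 7** (Vaaler, 1979). *The intersection of $[-\frac12,\frac12]^Q$ with any $j$-dimensional linear subspace has $j$-dimensional volume at least one.*

**Lemma 8** (Le Cam and Fano; see Tsybakov, 2009, Chapter 2). *Consider $N$ data laws whose parameters lie at mutual distance at least $s$ in a metric space. Suppose either that $N=2$ and the total variation distance is at most $\frac12$, or that $N\ge16$ and all pairwise Kullback–Leibler divergences are at most $\frac14\log N$. Then every estimator has mean squared error at least $s^2/16$ under one of the laws.*
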